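\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{NAG-GS Revisited: A Short Proof of the Last-Iterate Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NAG-GS is a semi-implicit momentum method for stochastic optimization.
Leplat et al.\ proved that its last iterate has expected objective gap $O(1/k)$ on strongly convex functions, without smoothness and for every positive initial damping.
We give a shorter proof with the same hypotheses and constants.
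The momentum update is a convex combination of a plain stochastic gradient step and the query point.
The Lyapunov estimate is then the sum of two subgradient inequalities and one convexity inequality for the squared norm, and no cross term has to be absorbed.
We also derive their exact stability interval and optimal step on quadratics from one sign test, which removes a restriction on the damping.
\end{abstract}

\section{Introduction}

Momentum methods are often analyzed through an energy that combines the objective gap with a squared distance to the minimizer. In discrete time, the two parts of the energy tend to produce different inner products with the gradient. Much of the proof is then spent on controlling their difference.

This happens in the analysis of NAG-GS by Leplat, Merkulov, Katrutsa, Bershatsky, Tsymboi and Oseledets~\cite{naggs}. Their main result, listed first among their contributions, is an $O(1/k)$ bound for the last iterate on stochastic, nonsmooth, strongly convex problems~\cite[Theorem~4.2]{naggs}. They also find the stable steps and the fastest step on quadratics~\cite[Theorems~3.1 and~3.2]{naggs}.

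In this paper, we show that the difference of inner products is avoidable. If the update is read as a gradient step \emph{followed} by an average, both parts of the energy produce the same inner product in expectation, with opposite signs.

\subsection{Related work}

\paragraph{Lyapunov analysis.}
The deterministic scheme, the energy used below, and the deterministic one-step bound are due to Luo and Chen~\cite[Lemma~3]{luochen}. For damping equal to the strong-convexity parameter, the bound was obtained earlier by Wilson, Recht and Jordan~\cite[Proposition~12]{wrj}. These analyses rely on three-point identities and Young's inequality. The stochastic bound with varying damping is proved in~\cite[Appendix~C]{naggs} by expanding the update in full. We keep the energy and replace the argument.

\paragraph{Averaging and last iterates.}
Querying the oracle at a running average goes back at least to the quasi-monotone method of Nesterov and Shikhman~\cite{ns}. Cutkosky~\cite{cutkosky} and Tao et al.~\cite{tao} obtain $O(1/k)$ last-iterate rates for related methods on bounded domains. Cutkosky's reduction invokes a separate regret bound, and its constant involves the diameter of the domain. Our estimate \eqref{eq:objective} of the objective gap is the usual one for such methods and also appears in~\cite{naggs}.

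\paragraph{Convexity of the squared norm.}
Applying this convexity to an average of the auxiliary point and the query point is a standard device for accelerated methods~\cite{nesterov,gl}. The corresponding identity is used for a proximal version of NAG-GS in~\cite{prox}. In those arguments, the average is formed before the gradient step. Our change is to place the gradient step inside the average.

\paragraph{Quadratic problems.}
NAG-GS is a reparametrized Heavy-Ball method~\cite[Section~2.4]{naggs}, and the spectral radius of Heavy Ball on quadratics is well understood; see~\cite[Proposition~2.1]{gtd}. The sign test below is a special case of the classical Jury test used in~\cite{naggs}, and we prove it directly. The saving comes from a form of the characteristic polynomial in which monotonicity in the step is visible.

\subsection{Contributions}

\begin{enumerate}
\item We give a short, self-contained proof of~\cite[Theorem~4.2]{naggs} at full strength. Its one-step inequality holds for every realization of the oracle.
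\item We reprove the two fixed-damping theorems of~\cite{naggs}. A monotonicity observation replaces the multivariate factorization used there to prove optimality of the step. The assumption that the damping is at least the strong-convexity parameter turns out to be unnecessary.
\end{enumerate}

Section~\ref{sec:method} defines the method, and Section~\ref{sec:quadratic} states the quadratic results, which are proved in Appendix~\ref{app:quadratic}. Section~\ref{sec:stochastic} contains the entire proof of the main theorem and depends only on Section~\ref{sec:method}.

\section{Formulation of NAG-GS}
\label{sec:method}

\subsection{State and damping updates}

Fix $\mu>0$, $\gamma_0>0$, deterministic steps $\alpha_k>0$, and a deterministic starting point $x_0=v_0\in\R^n$. The method computes
\begin{align}
(1+\alpha_k)\,x_{k+1}&=x_k+\alpha_kv_k,\label{eq:x}\\
(\gamma_k+\alpha_k\mu)\,v_{k+1}&=\gamma_kv_k+\alpha_k\mu x_{k+1}-\alpha_kg_{k+1},\label{eq:v}
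\end{align}
where $g_{k+1}$ is the answer of the oracle at $x_{k+1}$. The damping is called \emph{fixed} if $\gamma_k\equiv\gamma$, and \emph{dynamic} if
\begin{equation}\label{eq:gamma}
(1+\alpha_k)\,\gamma_{k+1}=\gamma_k+\alpha_k\mu.
\end{equation}

\subsection{A gradient step followed by an average}

Grouping $g_{k+1}$ with $v_k$ in \eqref{eq:v} gives
\begin{equation}\label{eq:split}
\boxed{\;
v_{k+1}
=\frac{\gamma_k}{\gamma_k+\alpha_k\mu}\Bigl(v_k-\frac{\alpha_k}{\gamma_k}g_{k+1}\Bigr)
+\frac{\alpha_k\mu}{\gamma_k+\alpha_k\mu}\,x_{k+1}.\;}
\end{equation}
The two weights are positive and sum to one. The proof of the main theorem rests on this form of the update.

\section{Quadratic stability and optimal step}
\label{sec:quadratic}

In this section, $f(x)=\frac12x^\top Ax$ with $A$ symmetric, $\mu=\lambda_{\min}(A)>0$ and $L=\lambda_{\max}(A)$. Gradients are exact, and both $\alpha>0$ and $\gamma>0$ are constant.

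\subsection{Modal sign test}

Let $(\xi_k,\nu_k)$ be the coordinates of $(x_k,v_k)$ along an eigenvector with eigenvalue $\lambda$. Equations \eqref{eq:x}--\eqref{eq:v} become
\[
B\begin{bmatrix}\xi_{k+1}\\ \nu_{k+1}\end{bmatrix}
=C\begin{bmatrix}\xi_k\\ \nu_k\end{bmatrix},
\qquad
B=\begin{bmatrix}1+\alpha&0\\ \alpha(\lambda-\mu)&\gamma+\alpha\mu\end{bmatrix},
\quad
C=\begin{bmatrix}1&\alpha\\0&\gamma\end{bmatrix}.
\]
The eigenvalues of the iteration matrix $T_\lambda=B^{-1}C$ are the roots of
\begin{equation}\label{eq:p}
p_\lambda(z)=\det(zB-C)
=\bigl((1+\alpha)z-1\bigr)\bigl((\gamma+\alpha\mu)z-\gamma\bigr)+\alpha^2(\lambda-\mu)z.
\end{equation}
Write $\rho$ for the spectral radius, and set
\[
r(\alpha)=\rho(T_\mu)=\max\Bigl\{\frac1{1+\alpha},\frac{\gamma}{\gamma+\alpha\mu}\Bigr\}<1.
\]

\begin{lemma}[Sign test]\label{lem:sign}
Let $\lambda\ge\mu$. For $t\ge r(\alpha)$, we have $\rho(T_\lambda)>t$ if and only if $p_\lambda(-t)<0$. For $t>r(\alpha)$, we have $\rho(T_\lambda)<t$ if and only if $p_\lambda(-t)>0$.
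\end{lemma}

The reason is that a root can leave the disk of radius $r(\alpha)$ only along the negative real axis.

\subsection{Stable steps and the fastest step}

\begin{theorem}[Stability interval; {\cite[Theorem~3.1]{naggs}}]\label{thm:stable}
We have $\rho(T_\lambda)<1$ for all eigenvalues $\lambda$ of $A$ if and only if
\[
4\gamma+2\alpha(\gamma+\mu)+\alpha^2(2\mu-L)>0.
\]
For $L\le2\mu$, this holds for all $\alpha>0$. For $L>2\mu$, it is equivalent to
\[
\alpha<\alpha_{\rm stab}:=\frac{\gamma+\mu+\sqrt{\gamma^2-6\gamma\mu+\mu^2+4\gamma L}}{L-2\mu},
\]
and $-1$ is an eigenvalue of $T_L$ when $\alpha=\alpha_{\rm stab}$.
\end{theorem}

\begin{theorem}[Optimal step for any damping]\label{thm:optimal}
Let $L>\mu$ and $\gamma>0$, and define
\[
R(\alpha)=\max_{\lambda\in[\mu,L]}\rho(T_\lambda),
\qquad
\alpha_*=\frac{\gamma+\mu+\sqrt{(\gamma-\mu)^2+4\gamma L}}{L-\mu}.
\]
For $0<\alpha\le\alpha_*$, we have $R(\alpha)=r(\alpha)$, with the maximum attained at $\lambda=\mu$. Moreover, $R(\alpha)>R(\alpha_*)$ for all positive $\alpha\ne\alpha_*$.
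\end{theorem}

When $\gamma\ge\mu$, we have $r(\alpha)=\gamma/(\gamma+\alpha\mu)$, and this is~\cite[Theorem~3.2]{naggs}. For $\gamma=\mu$ and $\kappa=L/\mu$, it gives $\alpha_*=2/(\sqrt\kappa-1)$ and $R(\alpha_*)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

\section{Stochastic last-iterate convergence}
\label{sec:stochastic}

\subsection{Objective and oracle}

Let $f:\R^n\to\R$ be $\mu$-strongly convex with minimizer $x^*$. Thus
\begin{equation}\label{eq:sc}
f(y)\le f(u)+\ip{s}{y-u}-\frac\mu2\|y-u\|^2
\qquad\text{for all }u,y\in\R^n,\ s\in\partial f(y).
\end{equation}
Let $\F_k$ be the history of the algorithm through iteration $k$. As in~\cite{naggs}, the oracle satisfies
\begin{equation}\label{eq:oracle}
s_{k+1}:=\E[g_{k+1}\mid\F_k]\in\partial f(x_{k+1}),
\qquad
\E[\|g_{k+1}\|^2\mid\F_k]\le G^2.
\end{equation}

\subsection{One-step bound and rate}

We use dynamic damping and the energy of Luo and Chen,
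\[
V_k=f(x_k)-f(x^*)+\frac{\gamma_k}2\|v_k-x^*\|^2.
\]

\begin{lemma}[Pathwise one-step bound]\label{lem:step}
Suppose that \eqref{eq:x}--\eqref{eq:gamma} hold with an arbitrary vector $g_{k+1}$. For every $s\in\partial f(x_{k+1})$,
\begin{equation}\label{eq:step}
(1+\alpha_k)V_{k+1}
\le V_k+\alpha_k\ip{s-g_{k+1}}{v_k-x^*}+\frac{\alpha_k^2}{2\gamma_k}\|g_{k+1}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The updates commute with translations, so we may assume $x^*=0$ and $f(x^*)=0$. Write $\alpha=\alpha_k$, $g=g_{k+1}$ and $y=x_{k+1}$.

By \eqref{eq:sc}, $f(y)\le f(x_k)+\ip{s}{y-x_k}$ and $f(y)\le\ip sy-\frac\mu2\|y\|^2$. Add these with weights $1$ and $\alpha$. Since $(1+\alpha)y-x_k=\alpha v_k$, we get
\begin{equation}\label{eq:objective}
(1+\alpha)f(y)\le f(x_k)+\alpha\ip{s}{v_k}-\frac{\alpha\mu}2\|y\|^2.
\end{equation}
Next, apply convexity of $\frac12\|\cdot\|^2$ to \eqref{eq:split} and multiply by $\gamma_k+\alpha\mu=(1+\alpha)\gamma_{k+1}$:
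\begin{align}
(1+\alpha)\frac{\gamma_{k+1}}2\|v_{k+1}\|^2
&\le\frac{\gamma_k}2\Bigl\|v_k-\frac{\alpha}{\gamma_k}g\Bigr\|^2+\frac{\alpha\mu}2\|y\|^2\notag\\
&=\frac{\gamma_k}2\|v_k\|^2-\alpha\ip{g}{v_k}+\frac{\alpha^2}{2\gamma_k}\|g\|^2+\frac{\alpha\mu}2\|y\|^2.\label{eq:distance}
\end{align}
The sum of \eqref{eq:objective} and \eqref{eq:distance} is \eqref{eq:step}.
\end{proof}

\begin{theorem}[Last-iterate rate; {\cite[Theorem~4.2]{naggs}}]\label{thm:main}
Assume \eqref{eq:oracle}. Run NAG-GS with $\alpha_k=2/(k+2)$ and dynamic damping, starting from any $\gamma_0>0$. Put $\underline\gamma=\min\{\gamma_0,\mu\}$. For all $k\ge1$,
\begin{equation}\label{eq:rate}
\E[f(x_k)-f(x^*)]\le\E[V_k]
\le\frac{6V_0}{(k+2)(k+3)}+\frac{3kG^2}{\underline\gamma\,(k+2)(k+3)}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:gamma}, $\gamma_{k+1}$ lies between $\gamma_k$ and $\mu$, so $\gamma_k\ge\underline\gamma$ for all $k$. The vector $v_k$ is a deterministic affine function of $g_1,\dots,g_k$, so it is $\F_k$-measurable and square integrable. With $s=s_{k+1}$, the inner product in \eqref{eq:step} therefore has mean zero. Take expectations in \eqref{eq:step} and multiply by $(k+2)(k+3)$:
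\[
(k+3)(k+4)\,\E[V_{k+1}]
\le(k+2)(k+3)\,\E[V_k]+\frac{2(k+3)}{k+2}\,\frac{G^2}{\underline\gamma}.
\]
The last term is at most $3G^2/\underline\gamma$. By induction, $(k+2)(k+3)\,\E[V_k]\le6V_0+3kG^2/\underline\gamma$.
\end{proof}

The weighted energy in~\cite{naggs} is $\mathcal E_k=A_kV_k$ with $A_k=(k+2)(k+3)/6$. Hence $\mathcal E_0=V_0$, and \eqref{eq:rate} is exactly the bound stated there. For general steps and weights $A_{k+1}=(1+\alpha_k)A_k$, multiplying \eqref{eq:step} by $A_k$ and conditioning on $\F_k$ also recovers~\cite[Lemma~4.1]{naggs}.

\subsection{Comparison with earlier proofs}

The objective estimate \eqref{eq:objective} pairs the subgradient with $v_k$. The earlier distance estimates pair the oracle direction with another point, and must then correct for the difference. Table~\ref{tab:compare} lists the steps involved.

\begin{table}[ht]
\centering\small
\caption{Treatment of the distance term, with $x^*=0$.}
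\label{tab:compare}
\begin{tabular}{llp{0.48\textwidth}}
\toprule
Proof & $g_{k+1}$ is paired with & Steps\\
\midrule
\cite{luochen,wrj} & $v_{k+1}$
& Three-point identities, then Young's inequality for $\ip{g_{k+1}}{v_k-v_{k+1}}$.\\
\addlinespace
\cite{naggs} & $\dfrac{\gamma_kv_k+\alpha_k\mu x_{k+1}}{\gamma_k+\alpha_k\mu}$
& A six-term expansion, regrouping into a negative square, Young's inequality for $\ip{s_{k+1}}{v_k-x_{k+1}}$, and conditional Jensen for $\|s_{k+1}\|^2$.\\
\addlinespace
Lemma~\ref{lem:step} & $v_k$
& Convexity of the squared norm, applied once.\\
\bottomrule
\end{tabular}
\end{table}

The new proof also explains the coefficient $\alpha_k^2/(2\gamma_k)$. In~\cite{naggs}, it emerges when two separate error terms are added. In \eqref{eq:distance}, it is the usual second-order term of a gradient step of size $\alpha_k/\gamma_k$.

\section{Discussion and conclusion}

Once the update is written as \eqref{eq:split}, the last-iterate analysis of NAG-GS expands only the square that appears in the analysis of plain stochastic gradient descent. Averaging with the query point costs $\frac12\alpha_k\mu\|x_{k+1}-x^*\|^2$, and strong convexity supplies exactly this amount. The proof is unchanged if $v_{k+1}$ is then projected onto a closed convex set containing $x^*$, because the projection cannot increase the left side of \eqref{eq:distance}.

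Like the theorem in~\cite{naggs}, our argument is Euclidean, whereas~\cite{wrj} also treats Bregman distances. We have not revisited the perturbation argument for dynamic damping on quadratics~\cite[Theorem~3.5]{naggs}, which is not needed for any result above.

\appendix

\section{Proofs of the quadratic results}
\label{app:quadratic}

\subsection{Proof of the sign test}

Write $r=r(\alpha)$ and $\rho=\rho(T_\lambda)$. By \eqref{eq:p}, $p_\lambda$ has a positive leading coefficient and is positive on $(r,\infty)$. The product $d$ of its roots is the same as for $\lambda=\mu$, so $0<d\le r^2$.

If $\rho\le r$, then $p_\lambda$ is positive on $(-\infty,-r)$ and nonnegative at $-r$, and both equivalences hold.

If $\rho>r$, the roots are real, since a conjugate pair would have modulus $\sqrt d\le r$. Neither root exceeds $r$, so they are $-\rho$ and $-d/\rho$, with $d/\rho<r$. Thus $p_\lambda(-t)$ is a positive multiple of $(t-\rho)(t-d/\rho)$, and it has the sign of $t-\rho$ for all $t\ge r$.
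\qed

\subsection{Proof of the stability theorem}

By Lemma~\ref{lem:sign} with $t=1$, we have $\rho(T_\lambda)<1$ exactly when
\[
p_\lambda(-1)=4\gamma+2\alpha(\gamma+\mu)+\alpha^2(2\mu-\lambda)>0.
\]
Over the eigenvalues of $A$, this expression is smallest at $\lambda=L$. It is positive if $L\le2\mu$. Otherwise, $p_L(-1)$ is a concave quadratic in $\alpha$ that is positive at $0$, and its positive root is $\alpha_{\rm stab}$. At that root, $-1$ is an eigenvalue of $T_L$.
\qed

\subsection{Proof of the optimal-step theorem}

Substituting either $r=1/(1+\alpha)$ or $r=\gamma/(\gamma+\alpha\mu)$ into \eqref{eq:p} gives
\[
p_\lambda(-r)=r\bigl[4\gamma+2\alpha(\gamma+\mu)-\alpha^2(\lambda-\mu)\bigr].
\]
For $\lambda=L$, the bracket is a concave quadratic in $\alpha$ that is positive at $0$ and vanishes at $\alpha_*$. Hence $p_\lambda(-r(\alpha))\ge0$ for all $\lambda\in[\mu,L]$ and $0<\alpha\le\alpha_*$. For these steps, Lemma~\ref{lem:sign} gives $R(\alpha)=\rho(T_\mu)=r(\alpha)$, which is strictly decreasing in $\alpha$.

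Now fix $t=r(\alpha_*)$. By \eqref{eq:p},
\[
\frac{p_L(-t)}{\alpha^2}
=\Bigl(t+\frac{1+t}{\alpha}\Bigr)\Bigl(\mu t+\gamma\,\frac{1+t}{\alpha}\Bigr)-(L-\mu)t.
\]
The right side is strictly decreasing in $\alpha$ and vanishes at $\alpha_*$. For $\alpha>\alpha_*$, we therefore have $p_L(-t)<0$ and $t>r(\alpha)$. Lemma~\ref{lem:sign} yields $R(\alpha)\ge\rho(T_L)>t=R(\alpha_*)$.
\qed

\end{document}
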